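# GENERIC NONEXISTENCE OF OPTIMAL CONTROLS ACTING AS COEFFICIENTS OF A SEMILINEAR ELLIPTIC EQUATION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares tracking for the Dirichlet problem $\operatorname{div}(u^{-1}\nabla y)+\theta(y)=0$ in a bounded, simply connected Lipschitz plane domain. The control $u$ is any measurable function between two distinct positive bounds. The function $\theta$ is smooth, bounded, positive and nondecreasing, with a slope bound that makes the state unique. For targets lying strictly above or strictly below the range of the states, we prove that nonexistence of an optimal control is the rule. It holds on an open dense set of such targets of class $C^k$, for every $1\le k\le\infty$ and every ratio of the bounds. The proof rests on a regularity theorem for optimal coefficients. Two examples close the paper.

## 1. Introduction and statement of the problem

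We ask whether the following control problem has a solution. Given a bounded, simply connected Lipschitz domain $D\subset\mathbb R^2$ and a target $h\in C(\overline D)$, one seeks
$$\inf\mathcal J(y),\qquad \mathcal J(y)=\int_D(y-h)^2\,dx,$$
where the state $y\in H^1_0(D)$ solves
$$\operatorname{div}\Big(\frac{\nabla y}{u}\Big)+\theta(y)=0\tag{1}$$
and the control ranges over
$$\Sigma_{ad}=\{u\in L^\infty(D):\ \omega\le u\le\Omega\}.$$
The numbers $0<\omega<\Omega$ are fixed. With $\Lambda_D$ the first Dirichlet eigenvalue of $D$, we assume throughout that
$$\theta\in C^\infty(\mathbb R),\qquad 0<\theta\le b,\qquad 0\le\theta'\le l,\qquad l\Omega<\Lambda_D.\tag{2}$$
The case $\theta\equiv1$ is included, with arbitrary $\omega$ and $\Omega$. We call this problem $\mathbf P_h$.

Let $a<\infty$ be the supremum of the values of all states. We say that $h$ is *out of reach* if $h<0$ on $\overline D$ or $h>a$ on $\overline D$. Our main result, Theorem 6.2, is that **$\mathbf P_h$ has no optimal control for an open dense set of the $C^k$ targets that are out of reach**, $1\le k\le\infty$.

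Akkouchi, Bounabat and Goebel [1] studied the problem on an interval, with $y(0)=y'(1)=0$, which is the symmetric half of a Dirichlet problem. They obtained existence by confining $u$ to a compact set of continuous functions. Their Example 4.2 treats targets below or above the range of the states and finds that an extreme control is optimal. Our theorem shows that in the plane, for such targets, compactness can almost never be dropped.

Lurie [13] observed that the optimality conditions overdetermine a smooth interface, and Murat [15] gave counterexamples to existence. A recent counterexample is in [4]. Since the work of Murat and Tartar [16], nonexistence has been regarded as typical (see [2]), but we know of no proof for tracking functionals. The difficulty is to exclude all measurable controls. The closest results are those of Casado-Díaz [5], [6], who proved regularity and nonexistence theorems for self-adjoint problems with a volume constraint. Those problems have a convex structure which $\mathbf P_h$ lacks. A maximum principle for semilinear equations is given in [12]. When the gradient of the state is tracked, Tartar [17] proved existence for generic targets in $H^1_0$.

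We take from [5], [6] the idea of differentiating the proportion of the materials along the layers. The function $Q$ of Section 3 is an analogue of the Hopf differential. The iterated tangential derivatives of Section 6 follow Chemin's method for vortex patches [7].

## 2. The state equation and the relaxed problem

After rescaling $u$ and $\theta$, we may assume $\omega\Omega=1$. We put $m=\omega+\Omega$.

We identify $\mathbb R^2$ with $\mathbb C$. A dot denotes the real scalar product, and $\langle\cdot\rangle_B$ the mean over $B$. We set $\partial=\partial_1-i\partial_2$, so that
$$\partial X=\operatorname{div}X+i\operatorname{curl}X.$$
If $\partial X$ is locally in $L^q$ ($1<q<\infty$), $L^\infty$ or $C^{0,\gamma}$, then $\nabla X$ is locally in $L^q$, $BMO$ or $C^{0,\gamma}$ respectively [3].

### Existence of relaxed optimal controls

Let $G$ be the set of positive symmetric matrices whose eigenvalues $\lambda_1\le\lambda_2$ satisfy $\lambda_2+1/\lambda_1\le m$. It is compact and convex, and its elements lie between $\omega I$ and $\Omega I$. A *relaxed control* is a measurable map $A:D\to G$.

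By (2), the equation $\operatorname{div}(A\nabla y)+\theta(y)=0$ is strongly monotone. It has a unique solution $y_A\in H^1_0(D)$, which is continuous on $\overline D$ and positive in $D$.

The set of relaxed controls is sequentially compact for $H$-convergence, and it is the $H$-closure of $\{u^{-1}I:u\in\Sigma_{ad}\}$; see [16] and [2, Chapters 1 and 2]. Under $H$-convergence, solutions and fluxes converge weakly when the right-hand sides converge in $H^{-1}$. Hence $0<y_A\le a$, the relaxed problem has a solution, and it has the same infimum as $\mathbf P_h$. In particular, an optimal control $u$ gives a relaxed optimal control $u^{-1}I$.

### Auxiliary results

Meyers' estimate [14] provides $q>2$ such that solutions of $-\operatorname{div}(A\nabla v)=\phi$ satisfy
$$\langle|\nabla v|^q\rangle_{B_r}^{1/q}\le C\langle|\nabla v|^2\rangle_{B_{2r}}^{1/2}+Cr\sup_{B_{2r}}|\phi|.\tag{3}$$

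For a Sobolev field $X$ we define $X\cdot\nabla w=\operatorname{div}(wX)-w\operatorname{div}X$. If $w$ and $\nabla X$ belong to every $L^q_{loc}$, $q<\infty$, the commutator of $X\cdot\nabla$ with mollification, applied to $w$, tends to zero in these spaces [8, Lemma II.1]. This justifies the product and chain rules used below.

**Lemma 2.1.** *If $v\in H^1(D)$ solves $-\operatorname{div}(A\nabla v)=\phi$, with $\phi$ continuous and nowhere zero, then $\nabla v\ne0$ a.e.*

*Proof.* At a density point $x$ of $\{\nabla v=0\}$ put $t(r)=r^{-1}\langle|\nabla v|^2\rangle_{B(x,r)}^{1/2}$. Hölder's inequality and (3) give $t(r)\le o(1)(t(2r)+1)$, so $t(2^{-j})\to0$. Testing the equation with cut-off functions on these discs gives $\phi(x)=0$, a contradiction. □

The next lemma is of Radó type.

**Lemma 2.2.** *Let $F$ be a continuous complex function on an open set, of class $C^1$ on $\{F\neq0\}$, with $\partial F$ bounded there. Then $F\in H^1_{loc}$, and hence $\partial F\in L^\infty$.*

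*Proof.* Let $0\le\beta\le1$ be smooth, nondecreasing and zero near $0$. The form
$$\alpha=\Big(\int_0^{|w|}\beta(r)r\,dr\Big)\,d\arg w$$
satisfies $|\alpha|\le\beta(|w|)|w|$ and $d(F^*\alpha)=\beta(|F|)\det\nabla F\,dx$. Since $|\nabla F|^2=|\partial F|^2-2\det\nabla F$, for a cut-off function $\eta$ we get
$$\int\eta^2\beta(|F|)|\nabla F|^2\le C+C\int\eta|\nabla\eta|\,\beta(|F|)\,|F||\nabla F|.$$
The left side is therefore bounded independently of $\beta$. So the functions $(|F|-\epsilon)_+F/|F|$, which converge uniformly to $F$, are bounded in $H^1_{loc}$. Finally, $\nabla F=0$ a.e. on $\{F=0\}$. □

## 3. Necessary optimality conditions for $\mathbf P_h$

Let $h\in C(\overline D)$, let $A$ be a relaxed optimal control, and let $y=y_A$. The adjoint state $p\in H^1_0(D)$ solves
$$-\operatorname{div}(A\nabla p)-\theta'(y)p=y-h.$$
We set
$$E=\nabla y,\quad P=\nabla p,\quad \sigma=AE,\quad \rho=AP,\quad f=\theta(y),\quad g=\theta'(y)p+y-h.$$
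Thus $\operatorname{div}\sigma=-f$ and $\operatorname{div}\rho=-g$, and $f,g$ are bounded and continuous.

**Theorem 3.1.** *There is a complex function $Q\in W^{1,q}_{loc}(D)$, for some $q>2$, such that*
$$\omega|E||P|\le|Q|\le\Omega|E||P|,\qquad \partial Q=-(gE+fP).\tag{4}$$
*On any disc in the open set $\mathcal O=\{Q\ne0\}$, write $Q=H\tau^2$, with $H>0$, $\tau=e^{i\varphi}$ and $\varphi$ continuous. Put $n=i\tau$, and let subscripts denote components in this frame. Then, almost everywhere,*
$$A=\lambda\,\tau\otimes\tau+\mu^{-1}n\otimes n,\qquad \lambda\in[\omega,\Omega],\quad\lambda+\mu=m,\tag{5}$$
$$(P_\tau,\rho_n)=\kappa\,(E_\tau,-\sigma_n),\qquad\kappa=|P|/|E|,\tag{6}$$
$$\lambda=\Omega\ \text{ if }|E_\tau|>|\sigma_n|,\qquad\lambda=\omega\ \text{ if }|E_\tau|<|\sigma_n|.\tag{7}$$

*Proof.* The derivative of the cost in the direction $A'-A$ is $-2\int(A'-A)E\cdot P$. Since $G$ is convex, $A(x)$ maximizes $A'E\cdot P$ over $A'\in G$ for almost every $x$.

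Where $EP\ne0$, choose $\tau$ with $\tau^2=EP/|EP|$. Then $(P_\tau,P_n)=\kappa(E_\tau,-E_n)$, and
$$A'E\cdot P=\kappa\big(E_\tau^2\,A'\tau\cdot\tau-E_n^2\,A'n\cdot n\big)\le\kappa(\lambda_2E_\tau^2-\lambda_1E_n^2),$$
where $\lambda_1\le\lambda_2$ are the eigenvalues of $A'$. If $E_\tau E_n\ne0$, maximality forces equality here and $\lambda_2+1/\lambda_1=m$. If $E_n=0$ it forces $A=\Omega I$, and if $E_\tau=0$ it forces $A=\omega I$. This gives (5) and (6). The derivative of $\lambda E_\tau^2-E_n^2/(m-\lambda)$ in $\lambda$ is $E_\tau^2-\sigma_n^2$, which gives (7).

Now consider
$$T=E\otimes\rho+P\otimes\sigma-(\sigma\cdot P)I.$$
It vanishes where $EP=0$. Elsewhere, (5) and (6) give
$$T=H(\tau\otimes\tau-n\otimes n),\qquad H=\lambda E_\tau P_\tau-\mu\sigma_n\rho_n=\kappa\,\sigma\cdot E.\tag{8}$$
So $Q=T_{11}+iT_{12}$ equals $H\tau^2$, satisfies the bounds in (4), and has $\partial Q=\operatorname{div}T$.

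Let $\Psi_t=\mathrm{id}+t\xi$ with $\xi\in C_c^\infty(D;\mathbb R^2)$, and let $y_t$ be the state of the relaxed control $A\circ\Psi_t^{-1}$. By a change of variables and the implicit function theorem, $y_t\circ\Psi_t$ has a derivative $\dot y\in H_0^1$ at $t=0$. It satisfies
$$\int A\nabla\dot y\cdot\nabla v-\theta'(y)\dot yv=\int fv\operatorname{div}\xi-(A\operatorname{div}\xi-\nabla\xi\,A-A\nabla\xi^T)E\cdot\nabla v$$
for all $v\in H^1_0$. The derivative of $y_t$ in $L^2$ is $\dot y-\xi\cdot E$, so optimality gives $\int(y-h)(\dot y-\xi\cdot E)=0$. Taking $v=p$, we obtain
$$\int T:\nabla\xi=\int(gE+fP)\cdot\xi.$$
This is the equation in (4). The regularity of $Q$ follows from (3). □

We shall use two consequences. First, (6) and (7) give
$$\pm E\cdot P\ge\frac{\Omega-\omega}{m}|E||P|,\tag{9}$$
with the sign $+$ where $A=\Omega I$ and the sign $-$ where $A=\omega I$. Second, divide the equation in (4) by $Q$, conjugate, and take the curl. Since $\overline X\tau^2=2X_\tau\tau-X$, we find in $\mathcal O$
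$$\Delta\varphi=\operatorname{curl}\Big(\frac{gE_\tau+fP_\tau}{H}\,\tau\Big)-\frac12\operatorname{curl}\Big(\frac gH\nabla y+\frac fH\nabla p\Big).\tag{10}$$

## 4. Regularity of optimal controls

All estimates of this section are on discs with closure in $\mathcal O$. We set
$$N=(E_\tau,\sigma_n,P_\tau,\rho_n).$$
By (8), $|N|$ is locally bounded away from zero. We call $A$ *layered* if $\partial_\tau\lambda:=\tau\cd\nabla\lambda$ vanishes in $\mathcal O$.

For $|e|\le\ell$ write $[F]=F(\cdot+e)-F$. Put $\tilde E=E/\tau=E_\tau+i\mu\sigma_n$ and $\tilde\sigma=\sigma/\tau=\lambda E_\tau+i\sigma_n$. With hats denoting the mean of the values at $x$ and $x+e$, condition (7) gives
$$[\tilde\sigma]\cdot[\tilde E]=\hat\lambda[E_\tau]^2+\hat\mu[\sigma_n]^2+\tfrac12[\lambda][E_\tau^2-\sigma_n^2]\ \ge\ \omega\big([E_\tau]^2+[\sigma_n]^2\big).\tag{11}$$
Let $R=|[N]|+|[\varphi]||N|$. Then
$$[\sigma]=[\lambda]E_\tau\tau+O(R),\qquad\partial_n[y]=-[\lambda]\sigma_n+O(R).\tag{12}$$
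In the frame at $x+e$, the vector $[E]$ is $[\tilde E]+(1-e^{-i[\varphi]})\tilde E$, and likewise for $[\sigma]$. Moreover,
$$[\tilde\sigma]\cdot i\tilde E+i\tilde\sigma\cdot[\tilde E]=-m[\lambda]E_\tau\sigma_n+O(|N||[N]|).$$
Therefore
$$[\sigma]\cdot[E]=[\tilde\sigma]\cdot[\tilde E]+m[\varphi]E_\tau\,\partial_n[y]+O(|[\varphi]||N|R).\tag{13}$$
Finally, for a cut-off function $\eta\geq 0$, the state equation gives
$$\int\eta[\sigma]\cdot[E]=\int\eta[f][y]-\int[y][\sigma]\cdot\nabla\eta.\tag{14}$$
By (6), the same four relations hold for $p,P,\rho,g$.

**Lemma 4.1.** *Locally, $\|[N]\|_2^2\le C\ell$, and $N\in L^q$ for every $q<4$. The bounds are uniform when $\sup|h|$ and $1/H$ are bounded.*

*Proof.* Suppose $N\in L^q_{loc}$ with $2<q\le3$. By (4), $\varphi\in W^{1,q}_{loc}$, so
$$\|[\varphi]\|_q\le C\ell,\qquad \|[\varphi]\|_\infty\le C\ell^{1-2/q}.$$
The right side of (14) is $O(\ell)$. Thus (11), (13) and interpolation give
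$$\int\eta|[N]|^2\le C\ell+C\|[\varphi]\|_{q/(q-2)}\le C\ell^{3-6/q}.$$
By the fractional Sobolev embedding, $N\in L^{\tilde q}_{loc}$ whenever $\frac12-\frac1{\tilde q}<\frac32(\frac12-\frac1q)$. Starting from (3), finitely many steps lead to $q=3$. One more step proves the lemma. □

**Theorem 4.2.** *Let $h\in C^1(\overline D)$ and let $A$ be a relaxed optimal control. On every disc in $\mathcal O$:*

(1) *$N\in H^1_{loc}$ and $\partial_\tau\lambda\in L^2_{loc}$.*

(2) *If $A=u^{-1}I$, then $u$ takes only the values $\omega,\Omega$, and $\partial_\tau\lambda=0$. Thus $A$ is layered.*

(3) *If $A$ is layered, then $N$ is continuous and $\tau$ is of class $C^1$.*

*Proof.* (1) Suppose $N\in L^q_{loc}$ with $3\le q\le4$, and put $\hat q=q/(q-2)$. The quantity $d=|[(y,p,f,g,H,\varphi)]|$ satisfies
$$\|d\|_q\le C\ell,\qquad \|d\|_\infty\le C\ell^{1/3}.$$
Let $F^\ell$ denote mollification at scale $\ell$, and set
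$$\varpi(x)=\langle|N-N(x)|\rangle_{B(x,\ell)},\qquad Z=1+|N|+|N(\cdot+e)|+|N^\ell|+|\nabla\varphi|+d/\ell.$$
Then $Z$ is bounded in $L^q$.

Introduce
$$c=\frac{2E_\tau\sigma_n}{E_\tau^2+\sigma_n^2}=\frac{2(E_\tau\sigma_n-P_\tau\rho_n)}{|N|^2}.$$
We have $|E_\tau-c\sigma_n|\le C\big||E_\tau|-|\sigma_n|\big|$. If $[\lambda]\ne0$, then by (7) the values of $|E_\tau|-|\sigma_n|$ at $x$ and $x+e$ have a nonpositive product. Hence
$$|[\lambda](E_\tau-c\sigma_n)|\le C|[N]|,$$
and (12) becomes $[\sigma]=-c\,\partial_n[y]\,\tau+O(R)$. Inserting this in (14) and using (13), we get
$$\int\eta[\tilde\sigma]\cdot[\tilde E]=\int c\,\partial_\tau\eta\,[y]\,\partial_n[y]-m\int\eta[\varphi]E_\tau\,\partial_n[y]+O\Big(\int_{\operatorname{supp}\eta}dZ(|[N]|+dZ)\Big).$$

Since $c$ is a Lipschitz function of $N$ away from $N=0$,
$$|c-c^\ell|+|N-N^\ell|+\ell|\nabla c^\ell|+\ell|\nabla N^\ell|\le C\varpi.$$
Replace $c,E_\tau$ in the two main integrals by $c^\ell,E_\tau^\ell$. The error is $O(\int dZ\varpi)$. Integration by parts turns these integrals into
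$$-\frac12\int[y]^2\operatorname{div}(c^\ell\,\partial_\tau\eta\;n)+m\int[y]\operatorname{div}(\eta[\varphi]E^\ell_\tau\,n).$$
The same computation applies to $p$, with $-c$ in place of $c$. Consequently
$$\int\eta|[N]|^2\le C\|\eta\|_{C^2}\int_{\operatorname{supp}\eta}dZ\,\big(|[N]|+\varpi+|\nabla[\varphi]|+dZ\big).\tag{15}$$

To estimate $\nabla[\varphi]$ we use (10). Because $h\in C^1$, its last term is a sum of Jacobians of $W^{1,q}$ maps, so it belongs to $L^{q/2}$. Thus $\varphi=\varphi_1+\varphi_2$, where
$$\varphi_2\in W^{2,q/2},\qquad\varphi_1\in W^{1,q},\qquad\Delta\varphi_1=\operatorname{curl}X,\qquad|[X]|\le C(|[N]|+dZ).$$
For concentric discs $B_r\subset B_{r'}$, the interior estimate for $[\varphi_1]$ gives
$$\|\nabla[\varphi]\|_{L^{\hat q}(B_r)}\le C\big\||[N]|+dZ+|[\nabla\varphi_2]|\big\|_{L^{\hat q}(B_{r'})}+\frac{C\ell}{r'-r}.\tag{16}$$

First take $q<4$ close to $4$. By Lemma 4.1, interpolation and (16), the bracket in (15) is $O(\ell^{1/3})$ in $L^{\hat q}$. Since $\|dZ\|_{q/2}\le C\ell$, we get $\|[N]\|_2\le C\ell^{2/3}$ locally. Hence $N\in H^{1/2}_{loc}\subset L^4_{loc}$.

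Now take $q=4$, so that $\hat q=2$, and put $\Phi(r)=\sup_{|e|\le\ell}\|[N]\|_{L^2(B_r)}$. Then (15) and (16) give
$$\Phi(r)^2\le C(r'-r)^{-3}\ell\,(\Phi(r')+\ell),\qquad\text{so}\qquad\Phi(r)\le\tfrac12\Phi(r')+C(r'-r)^{-3}\ell.$$
The usual iteration over radii [9, Chapter V] yields $\Phi(r)\le C\ell$. Thus $N\in H^1_{loc}$. In particular, $N$ and $\nabla\tau$ belong to every $L^q_{loc}$, $q<\infty$.

The equations $\operatorname{div}\sigma=-f$ and $\operatorname{curl}E=0$ read
$$\operatorname{div}(\lambda E_\tau\tau+\sigma_nn)=-f,\qquad\operatorname{div}(\mu\sigma_n\tau-E_\tau n)=0.\tag{17}$$
With their analogues for $p$, they show that $\operatorname{div}(\lambda N_j\tau)\in L^2_{loc}$ for each component $N_j$. Multiplying by $N_j/|N|^2$ and summing gives $\operatorname{div}(\lambda\tau)\in L^2_{loc}$. Hence $\partial_\tau\lambda\in L^2_{loc}$.

(2) If $A$ is scalar, (5) gives $\lambda\mu=1$, that is, $(\lambda-\omega)(\Omega-\lambda)=0$. By the chain rule, $(m-2\lambda)\partial_\tau\lambda=0$. The first factor never vanishes.

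(3) If $\partial_\tau\lambda=0$, then by (17) the functions
$$\lambda\partial_\tau E_\tau+\partial_n\sigma_n,\qquad\mu\partial_\tau\sigma_n-\partial_nE_\tau$$
belong to every $L^q_{loc}$. So $Y=(E_\tau,\sigma_n)$ satisfies $|\nabla Y|^2\le-C\det\nabla Y+\phi$, with $\phi$ in every $L^q_{loc}$. Caccioppoli's inequality and Gehring's lemma [9, Chapter V] give $Y\in W^{1,2+\epsilon}_{loc}$. The same holds for $(P_\tau,\rho_n)$. By (10), $\varphi\in W^{2,2+\epsilon}_{loc}\subset C^1$. □

**Lemma 4.3.** *The set $\mathcal B$ of targets admitting a layered relaxed optimal control is closed in $C(\overline D)$.*

*Proof.* Let $h_j\to h$ uniformly, with layered optimal controls $A_j$. Along a subsequence, $A_j$ $H$-converges to a relaxed optimal control $A$ for $h$. The fields $E_j,P_j,\sigma_j,\rho_j$ converge weakly to those of $A$. By (3) and (4), we may assume that $f_j\to f$, $g_j\to g$ and $Q_j\to Q_\infty$ locally uniformly.

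On $\{Q_\infty=0\}$ we have $|E_j||P_j|\to0$. The div-curl lemma and (3) give $\sigma\cdot P=\det(E,P)=0$ a.e. there. Since $A$ is positive, $EP=0$, so $Q=0$ a.e. there.

On a disc with closure in $\{Q_\infty\ne0\}$, we may assume that $\varphi_j$ converges uniformly and $\lambda_j$ weakly-$*$. By Lemma 4.1, we may also assume that $N_j$ converges in $L^2$. The expressions of $E,\sigma,P,\rho,H$ in terms of $(\tau,N,\lambda)$ are affine in $\lambda$, so they pass to the limit. So does the identity $E_\tau\rho_n+P_\tau\sigma_n=0$. Computing $T$ from them gives $Q=Q_\infty$, and identifies the three limits with the $\varphi,\lambda,N$ of $A$.

The right side of (10) is relatively compact in $H^{-1}_{loc}$ along the sequence. This is clear for its first term. For the second, approximate $g/H$ and $f/H$ uniformly by smooth functions, and note that $\operatorname{curl}(\psi\nabla y_j)$ is bounded in $L^2$ for smooth $\psi$. Hence $\nabla\varphi_j\to\nabla\varphi$ in $L^2_{loc}$, and the relation $\operatorname{div}(\lambda_j\tau_j)=\lambda_j\operatorname{div}\tau_j$ passes to the limit. □

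## 5. The interfaces of optimal controls

Fix an integer $k\ge1$. Let $\mathcal Kh$ be the Newton potential of $h\mathbf 1_D$, so that $\Delta\mathcal Kh=h$ in $D$. We consider three properties of a target $h\in C^k(\overline D)$.

**(I)** On some disc $B\subset D$ with centre $x_0$ there are bounded continuous $H^1$ functions $y,p$ (real) and $V,W$ (complex), and a measurable function $\nu$, such that
$$\begin{gathered}m\nabla y=(1+i\nu)V,\qquad m\nabla p=(1-i\nu)W,\qquad V\cdot\nabla\nu=0,\\ \partial V=-(1-i\nu)\theta(y),\qquad\partial W=(1+i\nu)(h-y-\theta'(y)p).\end{gathered}\tag{18}$$
Moreover, either $\nu$ or $-\nu$ has all its values in $[\omega,\Omega]$, $V(x_0)\ne0$, and $\operatorname{Im}(\overline VW)=0$ along an integral curve of $V$ through $x_0$.

**(II)** There are a $C^{k,1/2}$ arc in $D$, with unit normal $\mathbf n$, and a symmetric matrix function $M$ of class $C^{k,1/2}$ on it, such that $\nabla^2\mathcal Kh+M$ is a nonzero multiple of $\mathbf n\otimes\mathbf n$ at every point of the arc.

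**(III)** One of the constant controls $\omega,\Omega$ is optimal.

**Theorem 5.1.** *If $h\in C^k(\overline D)\cap\mathcal B$ is out of reach, then* (I), (II) *or* (III) *holds.*

*Proof.* Let $A$ be a layered relaxed optimal control. Let $\Gamma$ be the set of points of $D$ near which $A$ is neither a.e. equal to $\omega I$ nor a.e. equal to $\Omega I$. It is relatively closed. If it is empty, (III) holds.

*Step 1: if $\Gamma$ meets $\mathcal O$, then* (I) *holds.* By Theorem 4.2, $\tau$ has $C^1$ flow boxes, in which $\lambda$ depends only on the transversal coordinate. So $\Gamma\cap\mathcal O$ is a union of integral curves of $\tau$. By (7) and the continuity of $N$, we have $|\sigma_n|=|E_\tau|\ne0$ on it. Thus, near a point $x_0\in\Gamma\cap\mathcal O$, there is a fixed sign $\varepsilon$ with
$$\sigma_n=\varepsilon E_\tau,\qquad \rho_n=-\varepsilon P_\tau\qquad\text{on }\Gamma.$$
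Set $\nu=\varepsilon\mu$ and
$$\begin{aligned}V&=\sigma-i\varepsilon E=mE_\tau\tau+(\sigma_n-\varepsilon E_\tau)(i+\nu)\tau,\\ W&=\rho+i\varepsilon P=mP_\tau\tau+(\rho_n+\varepsilon P_\tau)(i-\nu)\tau.\end{aligned}$$
Both are nonzero multiples of $\tau$ on $\Gamma$, and this gives the first two equations of (18) there. Off $\Gamma$ these equations follow from $A=\mu^{-1}I$ and $\mu+\mu^{-1}=m$.

The function $\nu$ is locally constant off $\Gamma$. So if $w\in H^1$ is continuous and vanishes on $\Gamma$, truncation shows that $\nu^jw$ is continuous and $\nabla(\nu^jw)=\nu^j\nabla w$. Together with $\partial_\tau\nu=0$, this proves that $V,W$ are continuous $H^1$ functions and that $V\cdot\nabla\nu=W\cdot\nabla\nu=0$.

Clearly $\operatorname{div}V=-f$ and $\operatorname{div}W=-g$. Taking the curl of the first two equations of (18) gives $\operatorname{curl}V=\nu f$ and $\operatorname{curl}W=-\nu g$. This proves (I).

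From now on, $\Gamma$ is nonempty and $Q=0$ on $\Gamma$. We shall prove (II).

*Step 2: $E$ does not tend to zero at all points of $\Gamma$.* By the maximum principle, $p$ has the sign of $y-h$. Since $\theta'\ge0$, the function $g$ is nowhere zero. By Lemma 2.1 and (4), $\{Q=0\}$ is a null set. Off $\Gamma$ we have $A=u^{-1}I$ with $u$ locally constant, and $E,P$ are of class $C^1$.

We make the following observation.

(∗) *Suppose that $X=\sigma$ or $X=\rho$ tends to zero at every point of $\Gamma\cap U$, with $U$ open. Then in $U$ the field $X$ is curl-free and locally $C^{1,\gamma}$, and $\Gamma$ is a $C^{1,\gamma}$ curve, for some $\gamma>0$.*

Indeed, Lemma 2.2 shows that $\partial X=-f$, respectively $-g$, throughout $U$. These functions are Hölder continuous and nonzero. So near a point of $\Gamma$, some component of $X$ has a nonzero gradient, and its zero set is an arc containing $\Gamma$. If $\Gamma$ were a proper subset of this arc, its complement in a small box would be connected, and $u$ would be a.e. constant there. This contradicts the definition of $\Gamma$.

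Suppose now that $E$ tends to zero at all points of $\Gamma$. By (∗), $\Gamma$ is a one-dimensional manifold, and $y$ is a positive constant on each component. Since $y=0$ on $\partial D$, each component is a Jordan curve. It bounds a subdomain of the simply connected domain $D$. The divergence theorem there contradicts $\sigma|_\Gamma=0$ and $f>0$.

There are therefore points $z_j\notin\Gamma$ such that
$$z_j\to x_*\in\Gamma,\qquad\inf_j|E(z_j)|>0.\tag{19}$$

*Step 3: a blow-up argument.* With the sign of (9), define
$$F=\frac{EP}{u\,(E\pm P)}\quad\text{in }\mathcal O,\qquad F=0\quad\text{elsewhere}.$$
By (9), $|F|$ is comparable to $\min(|E|,|P|)\le C|Q|^{1/2}$, so $F$ is continuous. In $\mathcal O$,
$$\partial F=-\frac{gE^2\pm fP^2}{(E\pm P)^2},\qquad|\partial F+g|\le C\frac{|F|}{|E|}\le C'.\tag{20}$$
By Lemma 2.2, $\nabla F$ is locally in $BMO$. In particular, locally,
$$\min(|E|,|P|)\le C|F|\le C'\operatorname{dist}(\cdot,\Gamma)^{3/4}.\tag{21}$$

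Fix $r_0$ with $B(x_*,4r_0)\Subset D$, and put $S(x,r)=\langle|E|^2\rangle_{B(x,r)}^{1/2}$. Call $(x,r)$ *good* if $x\in\Gamma\cap B(x_*,r_0)$, $r\le r_0$, and
$$S(x,r)\ge r^{1/2},\qquad S(x,s)\le4\Omega^4(s/r)^{1/2}S(x,r)\quad(r\le s\le r_0).$$

There are good pairs arbitrarily close to $(x_*,0)$. To see this, let $x_j\in\Gamma$ be nearest to $z_j$, at distance $d_j$. Interior estimates and (19) give $S(x_j,2d_j)\ge c>0$. Choose $r_j$ maximizing $S(x_j,r)r^{-1/2}$ on $[2d_j,r_0]$. The maximum tends to infinity, while $S(x_j,r)\le C/r$. So $r_j\to0$, and $(x_j,r_j)$ is good for large $j$.

**Claim.** *Let $(x_j,r_j)$ be any good pairs with $r_j\to0$. A subsequence of $E_j(z)=E(x_j+r_jz)/S(x_j,r_j)$ converges in $L^2_{loc}(\mathbb C)$ to a field $E_\infty$ with $\Omega^{-2}\le|E_\infty|\le\Omega^2$.*

We pass to subsequences freely, and assume $x_j\to x_\infty$. Write $E_j=\nabla y_j$ with $\langle y_j\rangle_{B_1}=0$. These functions are bounded in $H^1_{loc}$. They solve equations with the rescaled coefficients $u_j^{-1}$ and right-hand sides $O(r_j^{1/2})$. By Caccioppoli's inequality, their weak limit $y_\infty$ is not constant on $B_2$.

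We first show that, for every $R\ge2$,
$$\lim_{\epsilon\to0}\limsup_j\big|B_R\cap\{|E_j|<\epsilon\}\big|=0.\tag{22}$$
On $B_{2R}$ we may replace $y_j$, with an error $o(1)$ in $H^1$, by the solution of the homogeneous equation with the same boundary values. Together with its stream function, this solution forms an $\Omega$-quasiregular map. By the Stoïlow factorization [3], that map is $\Phi_j\circ\chi_j$, with $\chi_j$ a normalized quasiconformal homeomorphism of the plane and $\Phi_j$ holomorphic.

Both factors converge, and the limit of $\Phi_j$ is nonconstant. So $|\Phi_j'\circ\chi_j|$ is bounded below on $B_R$ outside arbitrarily small neighbourhoods of finitely many points. Outside these neighbourhoods, the image of $\{|E_j|<\epsilon\}$ under $\chi_j$ has area $O(\epsilon^2)$. The Jacobians of $\chi_j^{-1}$ are locally bounded in some $L^q$ with $q>1$ [3]. This proves (22).

Put $F_j(z)=F(x_j+r_jz)/r_j$. By (20) and (21),
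$$|\partial F_j+g(x_j+r_jz)|\le C_R\,r_j^{1/4}/|E_j|\quad\text{on }B_R.$$
By (22), $\partial F_j\to-g(x_\infty)$ boundedly and locally in measure. The $BMO$ bound provides constants $c_j$ such that $F_j-c_j\bar z$ is locally equicontinuous and bounded by $C(1+|z|)^{3/2}$. By Liouville's theorem, after adjusting $c_j$,
$$F_j(z)=c_j\bar z-\tfrac12g(x_\infty)z+o(1)\quad\text{locally uniformly}.$$
The real-linear map on the right has norm at least $|g(x_\infty)|/2>0$. Hence, on bounded sets, the zeros of $F_j$ lie within $o(1)$ of a line through the origin. These zeros include the rescaled set $\Gamma$.

It follows that $u_j$ converges a.e. to a function which is constant on each side of a line. Therefore $y_j\to y_\infty$ strongly in $H^1_{loc}$, and $y_\infty$ solves a homogeneous transmission problem with a flat interface. Since $\langle|\nabla y_\infty|^2\rangle_{B_R}\le CR$, the interior estimates for that problem bound its second derivatives on each side in $B_{R/2}$ by $CR^{-1/2}$. So $E_\infty$ is constant on each side. The ratio of its two moduli is at most $\Omega^2$, and $\langle|E_\infty|^2\rangle_{B_1}=1$. The claim follows.

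*Step 4: $P$ tends to zero along a part of $\Gamma$.* Fix a small $\delta>0$. Arguing by contradiction from the claim, we obtain the following for every good pair $(x,r)$ with $r$ small enough:

(a) $\frac12\Omega^{-2}\le S(x',s)/S(x,r)\le2\Omega^2$ whenever $|x'-x|\le r$ and $\delta r\le s\le r$;

(b) $|E(z)|\ge\frac12\Omega^{-2}S(x,r)$ whenever $|z-x|\le r$ and $\operatorname{dist}(z,\Gamma)\ge\delta r$.

For (b), note that $E_j$ converges locally uniformly on discs where the coefficients are constant.

For $|x'-x|\le r\le s\le r_0$ we also have
$$S(x',s)\le C(s/r)^{1/2}S(x,r),$$
with $C$ independent of $\delta$. Indeed, use $S(x',s)\le2S(x,2s)$ if $2s\le r_0$, and $S(x',s)\le C$ otherwise.

If $\delta$ was chosen small enough, this inequality and (a) show that $(x',\delta r)$ is good for all $x'\in\Gamma\cap B(x,r)\cap B(x_*,r_0)$. Start from one good pair $(x,r)$ sufficiently close to $(x_*,0)$. By induction, $(x',\delta^jr)$ is good for all $j\ge1$ and all $x'\in\Gamma\cap B(x,r)$.

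For $z$ near $x$, apply (b) at a nearest point of $\Gamma$. This gives
$$|E(z)|\ge c\operatorname{dist}(z,\Gamma)^{1/2}.$$
By (21), $|P|\le C\operatorname{dist}(\cdot,\Gamma)^{3/4}$ near $x$.

*Step 5: property* (II). By (∗), near $x$ the set $\Gamma$ is a $C^{1,\gamma}$ arc, and $\rho=\nabla v$ with $\Delta v=-g$. Since $\nabla v=0$ on $\Gamma$,
$$\nabla^2v=-g\,\mathbf n\otimes\mathbf n\quad\text{on }\Gamma.\tag{23}$$

We use the Schauder estimates for transmission problems [10], [11]. Let the interface be $C^{j,\gamma}$, $j\geq 1$, and let $c$ be a positive constant on each side. Then an $H^1$ solution of $\operatorname{div}(c\nabla w)=\operatorname{div}X+\phi$ is piecewise $C^{j,\gamma}$, provided that $X$ is piecewise $C^{j-1,\gamma}$ and $\phi$ is bounded (piecewise $C^{j-2,\gamma}$ if $j\ge2$).

In particular $y,p$ are Lipschitz near $x$, so we may take $\gamma=1/2$. Put $M=\nabla^2(v-\mathcal Kh)$. Then $M\in H^1_{loc}$ and
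$$\Delta M=-\nabla^2(y+\theta'(y)p).$$
Suppose $\Gamma$ is $C^{j,1/2}$ with $1\le j\le k$. Then $y$ and $p$, and next $M$, are piecewise $C^{j,1/2}$. If $j<k$, then $\nabla^2\mathcal Kh$ is also $C^{j,1/2}$, and (23) shows that $\Gamma$ is $C^{j+1,1/2}$. By induction, $\Gamma$ and $M|_\Gamma$ are $C^{k,1/2}$. Now (23) is property (II). □

## 6. Generic nonexistence of optimal controls

**Lemma 6.1.** *Each of the properties* (I), (II), (III) *holds only on a meagre subset of $C^k(\overline D)$.*

*Proof. Property* (III). Fix one of the two constant controls. Its state $y$ has an interior maximum $x_0$, and $\nabla^2y(x_0)\ne0$ because $f>0$. So near $x_0$ the field $E$ takes two almost opposite directions. If the control is optimal, (9) forces $\nabla p(x_0)=0$.

This is a closed affine condition on $h$. It is nontrivial, because a smooth change of $h$ can add any function in $C_c^\infty(D)$ to $p$. So it defines a nowhere dense set.

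For each of (I) and (II), we split the targets having the property into countably many classes with uniform bounds, and attach a unit vector $\xi$ to each class. Suppose that a class is dense in some open set. Then there are a smooth $h_0$ and $\epsilon>0$ such that, for all small $\ell$, the class contains a function
$$h=h_0+\epsilon\ell^k\cos(\xi\cdot x/\ell)+r_\ell,\qquad\|r_\ell\|_{C^k}\le\ell^{k+1}.\tag{24}$$
We show that this is impossible.

*Property* (II). Up to exchanging the axes, part of the arc is a graph over the $x_1$ axis. We take $\xi=e_1$ and write $J=\nabla^2\mathcal Kh+M$. The $j$-th class requires that:

- the graph lies over an interval of length $1/j$, at distance at least $1/j$ from $\partial D$;
- the graph and $M$ have $C^{k,1/2}$ norms at most $j$;
- $|J_{22}|\ge1/j$.

The Newton potential of $\ell^k\cos(x_1/\ell)$ differs in $D$ from $-\ell^{k+2}\cos(x_1/\ell)$ by a uniformly bounded harmonic function. For the target (24), therefore,
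$$J=M'+\epsilon\ell^k\cos(x_1/\ell)\,e_1\otimes e_1+O(\ell^{k+1})$$
on the arc, with $M'$ bounded in $C^{k,1/2}$. Since $\det J=0$,
$$\epsilon\ell^k\cos(x_1/\ell)=-\det M'/M'_{22}+O(\ell^{k+1}).$$
Take differences of order $k+1$ with step $\pi\ell$. On the left they reach $2^{k+1}\epsilon\ell^k$. On the right they are $O(\ell^{k+1/2})$, a contradiction.

*Property* (I). A class is determined by an integer $j$ and a vector $\xi$ from a countable dense subset of the unit circle. It requires that:

- $B$ has radius $1/j$, and $|y|,|p|,|V|,|W|\le j$;
- the integral curve $x(t)$, with $x(0)=x_0$, is defined for $|t|\le1/(4j^2)$;
- $|V(x_0)|\ge1/j$, and the angle between $V(x_0)$ and $\xi$ is at most $\alpha_0$.

Here $\alpha_0$ is a small number depending only on $\omega,\Omega$, fixed at the end of the proof. All bounds below hold on smaller concentric discs and are uniform in $\ell$.

*Tangential regularity.* Put $L=V\cdot\nabla$, and define the algebras
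$$\mathcal A_0=\bigcap_{q<\infty}L^q_{loc}(B),\qquad\mathcal A_{s+1}=\{w\in\mathcal A_0:\ Lw\in\mathcal A_s\}.$$
By (18), $\nabla V\in\mathcal A_0$, and $\nu$ belongs to every $\mathcal A_s$. We have the implication
$$\nabla V\in\mathcal A_{s-1},\quad w\in\mathcal A_0,\quad\partial w\in\mathcal A_s\quad\Longrightarrow\quad\nabla w\in\mathcal A_s.\tag{25}$$
For $s=0$, with the first hypothesis omitted, this is the $L^q$ estimate for $\partial$. For $s\ge1$, use induction and the identity
$$\partial_\alpha Lw=L\partial_\alpha w+(\partial_\alpha V)\cdot\nabla w.\tag{26}$$
They place $\nabla w$, $\partial Lw$, $\nabla Lw$ and $L\nabla w$, in this order, in $\mathcal A_{s-1}$.

If $\nabla V\in\mathcal A_{s-1}$, then $V,y,\theta(y)\in\mathcal A_s$, and (18), (25) give $\nabla V\in\mathcal A_s$. So this holds for every $s$. Since $h\in\mathcal A_k$, the same induction gives $\nabla W\in\mathcal A_k$ and $p\in\mathcal A_{k+1}$. In particular, all $L^sV$, and $L^sW$ for $s\le k$, are bounded in $C^{0,3/4}$.

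If $\nabla w\in\mathcal A_0$ and $Lw$ is continuous, then $\frac d{dt}w(x(t))=Lw(x(t))$. Indeed, the commutator of $L$ with mollification at scale $r$, applied to $w$, is locally uniformly $O(r^{1-4/q})$ for every $q>4$.

Set $w=L^kW$. Differentiating $\operatorname{Im}(\overline VW)=0$ along the curve $k$ times shows that $\operatorname{Im}(\overline Vw)(x(t))$ is bounded in $C^{1,1/2}$. By (18), (24) and (26), $\partial w=\phi+\phi_1$, where $\phi_1$ is bounded in $\mathcal A_1$ and
$$\phi=(1+i\nu)\big(\epsilon(V\cdot\xi)^k\cos^{(k)}(\xi\cdot x/\ell)+L^kr_\ell\big).$$

Let $v=(2\pi\bar z)^{-1}*(\phi\mathbf 1_{\frac12B})$, so that $\partial v=\phi$ on $\frac12B$. Since $\phi$ is bounded there, $v$ is bounded in $C^{0,3/4}$, and its second differences with step $e$ are $O(|e|)$. By (25), $L(w-v)$ is bounded in $C^{0,1/2}$. Hence
$$t\mapsto\operatorname{Im}(\overline Vv)(x(t))\quad\text{is bounded in }C^{1,1/2}.\tag{27}$$

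*Passage to the limit.* Put $\zeta=\pi V(x_0)/(\xi\cdot V(x_0))$ and
$$v_\ell(z)=\ell^{-1}\big(v(x_0+\ell z+\ell\zeta)-2v(x_0+\ell z)+v(x_0+\ell z-\ell\zeta)\big).$$
Both $v_\ell$ and $\partial v_\ell$ are uniformly bounded. Along a sequence $\ell\to0$, we may assume that $v_\ell\to v_\infty$ locally uniformly, $V(x_0)\to V_\infty\ne0$, and $\nu(x_0+\ell z)\to\nu_\infty$ weakly-$*$.

Use coordinates $(s,t)$ along $V_\infty$ and $iV_\infty$, and let $(\xi_1,\xi_2)$ be the components of $\xi$ in them. The equation $V\cdot\nabla\nu=0$ gives $\nu_\infty=\nu_\infty(t)$. Therefore
$$\partial v_\infty=c\,(1+i\nu_\infty(t))\cos(\xi_1s+\xi_2t+\beta)$$
for some phase $\beta$, with $c=-4\epsilon(V_\infty\cdot\xi)^k\neq0$.

Let $\psi$ be the component of $v_\infty$ along $iV_\infty$. We check that $\psi(s,0)=0$. For bounded $s$,
$$x(\ell s)=x_0+\ell sV(x_0)+O(\ell^2),$$
so replacing the curve by its tangent changes $v$ by $O(\ell^{3/2})$. Also, at the points $x(\ell s)$,
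$$\overline{V(x_0)}\,v=\overline Vv-\overline{(V-V(x_0))}\,v(x_0)+O(\ell^{7/4}).$$
By (27) and the smoothness of $V(x(t))$, the second differences of the imaginary part are $O(\ell^{3/2})$. Dividing by $\ell$ gives $\psi(s,0)=0$.

On the other hand, $\psi$ is a bounded solution of
$$\Delta\psi=\partial_t\operatorname{div}v_\infty+\partial_s\operatorname{curl}v_\infty=-c\,(\xi_2+\xi_1\nu_\infty(t))\sin(\xi_1s+\xi_2t+\beta).$$
Bounded solutions are unique up to a constant, so
$$\psi(s,0)=\text{const}+\frac c{2\xi_1}\operatorname{Im}\Big(e^{i(\xi_1s+\beta)}\int_{\mathbb R}e^{-\xi_1|t|+i\xi_2t}(\xi_2+\xi_1\nu_\infty(t))\,dt\Big).$$
For $(\xi_1,\xi_2)=(1,0)$ the integral has modulus at least $2\omega$, because $\nu_\infty$ has a fixed sign. The integral is continuous in $\xi$, uniformly for $|\nu_\infty|\le\Omega$. So it is nonzero if $\alpha_0$ is small enough. This contradicts $\psi(s,0)=0$. □

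We can now prove the main result.

**Theorem 6.2.** *Let $D\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain, let $0<\omega<\Omega$, and assume* (2). *Let $\mathcal U$ be the set of targets in $C^1(\overline D)$ that are out of reach. There is a set $\mathcal N\subset\mathcal U$, relatively open for the uniform norm, such that:*

(1) *For every $h\in\mathcal N$, the problem $\mathbf P_h$ has no optimal control.*

(2) *For every $1\le k\le\infty$, the set $\mathcal N\cap C^k(\overline D)$ is open and dense in $\mathcal U\cap C^k(\overline D)$ for the $C^k$ topology.*

*Proof.* Put $\mathcal N=\mathcal U\setminus\mathcal B$. It is relatively open by Lemma 4.3. By Theorem 4.2, an optimal control for a $C^1$ target gives a layered relaxed optimal control. This proves (1).

For finite $k$, Theorem 5.1 and Lemma 6.1 show that $\mathcal B\cap\mathcal U\cap C^k$ is meagre in $C^k(\overline D)$. Baire's theorem gives (2).

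A neighbourhood of a target in $\mathcal U\cap C^\infty$ contains the smooth elements of some $C^k$ ball about it. That ball meets $\mathcal N$ in a nonempty $C^k$-open set, which contains smooth functions. This settles $k=\infty$. □

## 7. Illustrative examples

**Example 7.1.** The exceptional targets in Theorem 6.2 do occur. Let $D$ be the unit disc and $\theta\equiv1$. The constant control $\Omega$ has the state $y_\Omega=\Omega(1-|x|^2)/4$. Take $h=y_\Omega+c$ with $c>a$. The quantity
$$\int_Dy_u=\max_{v\in H^1_0}\int_D\big(2v-u^{-1}|\nabla v|^2\big)$$
is nondecreasing in $u$. Hence
$$\mathcal J(y_u)-\mathcal J(y_\Omega)=\int_D(y_u-y_\Omega)^2+2c\int_D(y_\Omega-y_u)\ge0,$$
and $u\equiv\Omega$ is optimal. By Theorem 6.2, there are arbitrarily small $C^\infty$ perturbations of this target for which no control at all is optimal.

**Example 7.2.** In the spirit of [1], restrict $\mathbf P_h$ to the controls with Lipschitz constant at most $K$. This set is compact in $C(\overline D)$, so it contains a best control $u_K$. The cost is continuous on $\Sigma_{ad}$ for the $L^1$ norm, and Lipschitz controls are dense for that norm. So $(u_K)$ is a minimizing family for $\mathbf P_h$ as $K\to\infty$.

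If $h\in\mathcal N$, no sequence $u_{K_j}$ with $K_j\to\infty$ can converge in $L^1$. By compactness in $BV$,
$$\int_D|\nabla u_K|\,dx\to\infty\qquad(K\to\infty).$$
For a generic smooth target out of reach, the slope-constrained optimal coefficients therefore oscillate without bound as the constraint is removed.

Theorem 6.2 makes no assertion about targets that meet $[0,a]$, targets less regular than $C^1$, or higher dimensions.
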